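# Monotone Acceleration of Asynchronous Delay-Aware Descent for Nonconvex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extrapolation is widely used to speed up nonconvex optimization. The AAPCD method of Kazemi and Wang extrapolates a delayed proximal step and keeps the new point only if its objective value is smaller. However, its known rates have the same order as those of the method without extrapolation. In this paper, we ask whether any choice of its momentum improves that order. The answer is positive when all coordinates form one block. For nonconvex functions with Lipschitz gradient and Hessian and delays at most $\tau$, we give a delay-aware rule that never increases the objective and finds an $\epsilon$-stationary point in $O((\tau+1)\epsilon^{-7/4}\log(1/\epsilon))$ iterations. Without delays, this is a descent method along the negative gradient with the complexity exponent of Nesterov-type methods. It extends to $\ell_0$ regularization and improves the Kurdyka-Łojasiewicz rates. For smooth convex functions, a second rule uses only the outcomes of the comparisons and converges monotonically at the rate $O(k^{-1.119})$. We also show that an $\ell_1$ term or random scalar coordinates can prevent acceleration.

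## Introduction

Many learning problems take the composite form
$$\min_{y\in\mathbb R^m}F(y)=f(y)+\varphi(y),\tag{1}$$
where the loss $f$ is smooth and the regularizer $\varphi$ is separable. Both may be nonconvex. Kazemi and Wang (2019) proposed asynchronous accelerated proximal coordinate descent (AAPCD) for (1). From $y^k$ it computes a proximal gradient point $x^{k+1}$ with a delayed gradient, forms
$$v^k=x^{k+1}+\beta_k(x^{k+1}-y^k),$$
and moves to the better of the two points. The momentum $\beta_k$ is positive for small delays and negative for large ones.

Two features separate this step from Nesterov's. First, it has no memory, since $v^k$ lies on the line through $y^k$ and $x^{k+1}$. Second, the comparison refuses any step that overshoots, whereas Chebyshev and silver stepsize schedules rely on being allowed to overshoot. This raises a question: *can any choice of $\beta_k$ make AAPCD faster by more than a constant factor?*

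### Contributions

Our positive results concern AAPCD with a single block. They allow momentum values outside the range analyzed by Kazemi and Wang.

For nonconvex $f$ with Lipschitz Hessian, we reduce the complexity from $\epsilon^{-2}$ to $\epsilon^{-7/4}\log(1/\epsilon)$, with a linear dependence on the delay (Theorem 1). We know of no published exponent below $2$ on this class for a method that only chooses step lengths along the negative gradient, even without the descent requirement. Without delays, the result extends to $\ell_0$ regularization (Theorem 2). It also raises the Kurdyka-Łojasiewicz (KL) rate exponent from $1/(1-2\theta)$ to $4/(3-7\theta)$ for $\theta\le1/3$ (Theorem 3).

For smooth convex $f$, with no assumption on the Hessian and no delays, we obtain a monotone $O(k^{-1.119})$ rate from one comparison per iteration (Theorem 4). We know of no published descent stepsize rule with an exponent above $1$ on this class.

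Two examples show why the results do not extend to every instance of AAPCD (Theorem 5).

## Related Works

**Accelerated Nonconvex Methods:** Comparing function values to protect an extrapolation appears in (Li and Lin 2015; Li et al. 2017), where the extrapolation involves earlier iterates. With a Lipschitz Hessian, Carmon et al. (2017) obtained $O(\epsilon^{-7/4}\log(1/\epsilon))$, and Li and Lin (2023) removed the logarithm. Both use Nesterov's momentum. No deterministic first-order method has a dimension-free exponent below $12/7$ (Carmon et al. 2021). We borrow from (Jin et al. 2018; Li and Lin 2023) the idea of freezing the Hessian until the iterates have travelled a set distance.

**Acceleration by Stepsizes:** Young (1953) introduced Chebyshev steps for quadratics. Lebedev and Finogenov (1971) ordered them stably by repeated halving, and Agarwal et al. (2021) studied this ordering under perturbations. Our first schedule starts from that ordering. Alternating long steps with short damping steps is familiar from stiff integration (Eriksson et al. 2003).

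For smooth convex functions, the silver schedule has exponent $\log_2(1+\sqrt2)$ at special stopping times (Altschuler and Parrilo 2023). Zhang et al. (2024) obtained the exponent $1.119\ldots$ at all times. Predetermined schedules cannot improve these exponents (Ye and Liu 2026; Jeong and Hong 2026), although adaptive ones can improve the first (arXiv:2612.38130). These results do not guarantee descent. Our convex analysis uses the concatenation inequalities of (Zhang and Jiang 2024; Grimmer et al. 2024), in the relaxed proximal form of (Wang et al. 2024). What we add is the use of their slack to pay for refused steps.

**Asynchronous Methods:** Sun et al. (2017) and Kazemi and Wang (2019) control delays through Lyapunov functions. We instead suppress stale gradients, as in (Cohen et al. 2021; Attia et al. 2024). A slowdown linear in the delay is unavoidable for delayed gradient methods already on quadratics (Arjevani et al. 2020).

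## Preliminaries and Assumptions

AAPCD with a single block and stepsize $\eta$ is
$$
\begin{aligned}
x^{k+1}&\in\operatorname{Prox}_{\eta\varphi}\big(y^k-\eta\nabla f(\hat y^k)\big),\qquad v^k=x^{k+1}+\beta_k(x^{k+1}-y^k),\\
y^{k+1}&=\begin{cases}v^k&\text{if }F(v^k)<F(x^{k+1})\quad(\beta_k\text{ is accepted}),\\ x^{k+1}&\text{otherwise}\quad(\beta_k\text{ is refused}).\end{cases}
\end{aligned}\tag{2}
$$
The coordinate version applies (2) to one coordinate $j_k$. The delayed point is
$$\hat y^k=y^k-\sum_{i\in I(k)}(y^{i+1}-y^i),\qquad I(k)\subseteq\{k-d_k,\dots,k-1\}.$$
The sets $I(k)$ and the observed delays $d_k\le\min\{k,\tau\}$ are arbitrary.

**Assumption 1.** $\nabla f$ is $L$-Lipschitz, and $\Delta=F(y^0)-\inf F$ is finite.

**Assumption 2.** $\nabla^2f$ exists and is $M$-Lipschitz in the operator norm.

A *word* is a finite list $w=(h_1,\dots,h_N)$ of step lengths, and juxtaposition denotes concatenation. Put $p_{t:s}(\lambda)=\prod_{i=t}^s(1-h_i\lambda)$ and $p_w=p_{1:N}$, with empty products equal to $1$. For polynomials, $\|\cdot\|$ is the maximum norm on $[0,1]$. Define
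$$T(w)=\sum_th_t,\qquad \Sigma(w)=\sum_th_t\|\lambda p_{t+1:N}\|,\qquad J(w)=\max_s\sum_{t\le s}h_t\|p_{t+1:s}\|.$$
The quantity $J(w)$ measures how errors accumulate at intermediate steps. Taking $\lambda=0$ shows that $J(w)\ge T(w)$.

## AAPCD with Bounded Delays

In this section $\varphi=0$. Fix an integer $l\ge2$, and put $q=\lceil\log_2l\rceil$ and $\Lambda=60l^3$. For $u\ge1$, let $u_\pm=2u\pm2\sqrt{u^2-u}$. Define words by
$$W_0(u)=(u),\qquad W_{j+1}(u)=W_j(u_+)\,D_{j-q}\,W_j(u_-),\qquad D_j=W_j(1)\,D_{j-1},\tag{3}$$
where $D_j$ is empty for $j<0$. Without the middle word, (3) is a Chebyshev schedule. The middle word lengthens it by a constant factor and brings $J$ within a polylogarithmic factor of $T$.

**Lemma 1.** *For $0\le j\le l$, the word $D_j$ has at most $6\cdot2^j$ entries, all in $[1,4^j]$, and $4^j\le T(D_j)\le2\cdot4^j$. For $\lambda\in[0,1]$:*

1. *$|p_{D_j}(\lambda)|\le1/(1+4^j\lambda)$.*
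2. *$|p_w(\lambda)|\le1$ for every suffix $w$ of $D_j$, and $|p_w(\lambda)|\le\max\{1,4^j\lambda\}$ for every prefix $w$.*
3. *$\Sigma(D_j)\le\Lambda$ and $J(D_j)\le8\Lambda4^j$.*

To state the rule, divide $f$ and the tolerance $\epsilon$ by $8L$ and multiply $\eta$ by $8L$, so that $L=1/8$. In these units, set
$$R=400l,\qquad r=R4^l\epsilon,\qquad\gamma=10^{-6}l^{-3}4^{-l},\qquad G=\sqrt{2L\Delta}+L\tau r,$$
and choose any stepsize with
$$0<\eta\le1,\qquad\tau\eta G\le\gamma\epsilon.\tag{4}$$
Let $(h_1,h_2,\dots)$ consist of $R$ copies of $D_0$, then $R$ copies of $D_1$, and so on up to $D_l$.

> **Algorithm 1: Delay-aware momentum**
>
> Initialize $s=1$, $P=0$, $k'=-1$. At iteration $k$ of (2):
> 1. If $d_k>k-k'-1$, the iteration is *idle*. Use $\beta_k=-1$ and skip the remaining lines.
> 2. Otherwise it is *active*. Let $g=\nabla f(\hat y^k)$. If $\|g\|\le\epsilon$, stop and output $\hat y^k$.
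> 3. Put $\tilde h=\min\{h_s,r/\|g\|\}$ and use $\beta_k=\tilde h/\eta-1$.
> 4. Update $k'\leftarrow k$, $s\leftarrow s+1$, $P\leftarrow P+\tilde h\|g\|$.
> 5. If $P\ge r$, end the current *epoch* by resetting $s=1$ and $P=0$.

The word is never exhausted within an epoch, because its entries sum to at least $R4^l=r/\epsilon$.

**Lemma 2.** *Suppose Assumptions 1 and 2 and condition (4) hold, and*
$$l^416^lM\epsilon\le10^{-8}L^2.\tag{5}$$
*Then every active iteration before stopping satisfies $f(y^{k+1})\le f(v^k)\le f(y^k)-\frac12\tilde h\|g\|^2$. If it does not end an epoch, then $y^{k+1}=v^k$.*

**Theorem 1.** *Under the conditions of Lemma 2, $f(y^k)$ is nonincreasing, and Algorithm 1 outputs a point with $\|\nabla f\|\le\epsilon$ within*
$$O\Big((\tau+1)\Big(\frac{L\Delta}{2^l\epsilon^2}+l2^l\Big)\Big)$$
*iterations. For $M>0$ and the largest $l$ allowed by (5), this is*
$$O\Big((\tau+1)\Big(\frac{\Delta L^{1/2}M^{1/4}}{\epsilon^{7/4}}\log\kappa+\kappa^{1/4}\Big)\Big),\qquad\kappa=\frac{L^2}{M\epsilon}.$$
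*The implied constants are absolute.*

**Remark 1.** For $\tau=0$, condition (4) permits $\eta=1/(8L)$ in the original units. Every move is then a gradient step satisfying the Armijo condition with constant $1/2$. For $\tau>0$, the stepsize depends on $\epsilon$, and we claim no speedup in the number of workers.

Without delays, the result extends to a nonsmooth nonconvex regularizer.

**Theorem 2.** *Let $\tau=0$, $\eta=1/(8L)$ and $\varphi=\nu\|\cdot\|_0$ with $\nu>0$. Suppose Assumptions 1 and 2 and (5) hold. Use $\beta_k=0$ when $x^{k+1}$ and $y^k$ have different supports. Otherwise apply Algorithm 1 with $g=(y^k-x^{k+1})/\eta$. Start a new epoch whenever the support of the iterate changes. Then $F(y^k)$ is nonincreasing, and a point with $\operatorname{dist}(0,\partial F)\le\epsilon$ is output within*
$$O\Big(\frac{L\Delta}{2^l\epsilon^2}+l2^l\Big(1+\frac\Delta\nu\Big)\Big)$$
*iterations.*

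Next, return to $\varphi=0$ and take $\tau=0$, $\eta=1/(8L)$ and $M>0$. Call Algorithm 1 successively with $\epsilon=2^{-n}$ for $n=n_0,n_0+1,\dots$, where $n_0$ is large enough that (5) allows $l=2$. Each call starts at the previous output and uses the largest allowed $l$. If only finitely many iterations occur, the last iterate is critical. Otherwise, put $F^*=\lim f(y^k)$.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold, and that for some $c>0$, $\theta\in(0,1/3]$ and all large $k$,*
$$(f(y^k)-F^*)^{1-\theta}\le c\|\nabla f(y^k)\|.\tag{6}$$
*Then $f(y^k)-F^*=O\big((\log k/k)^{4/(3-7\theta)}\big)$.*

**Remark 2.** Inequality (6) follows from bounded sublevel sets and the uniformized KL property used by Kazemi and Wang. Their rate, which does not need Assumption 2, is $k^{-1/(1-2\theta)}$. At $\theta=1/3$, the exponent rises from $3$ to $6$. The rule does not use $\theta$.

## AAPCD with Comparisons Only

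We now drop Assumption 2. Let $f$ be convex with a minimizer $y^*$, and take $\varphi=0$, $\tau=0$ and $\eta=1/(2L)$. Rescale so that $\eta=1$, and put $\rho=1+\sqrt2$. We stop if a gradient vanishes.

Long steps can now be refused. The rule tries silver steps and replaces each refused one by a shorter schedule of the same total length, using $\rho^{j+1}=2\rho^j+\rho^{j-1}$.

> **Algorithm 2: Momentum driven by comparisons**
>
> Run$(0,\beta)$: perform one iteration of (2) with momentum $\beta$.
>
> Run$(j+1,\beta)$: call Run$(j,\rho^{j-1})$. If its last momentum was accepted, call Run$(j,\beta)$. Otherwise call Run$(j,0)$ and then Run$(j-1,\beta)$.
>
> Stage $j=0,1,\dots$: repeat Run$(j,0)$ until the stage has used at least $24(2\rho)^j$ iterations.

Since $L=1/2$, the momentum $1/\rho$ is always accepted, so Run$(-1,\cdot)$ is never called.

For a point $w$, write $g_w=\nabla f(w)$, $x_w=w-g_w$ and $\psi_w=f(w)-\frac12\|g_w\|^2$. A *run* is a sequence of consecutive iterations. Its *length* is the number of iterations plus the sum of the accepted momenta, excluding that of the last iteration. Thus Run$(j,\cdot)$ has length $\rho^j$. If a run of length $a$ starts at $y$ and evaluates its last gradient at $z$, define its *slack* by
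$$\mathcal E=\inf_wE(w),\qquad E(w)=\|y-x_w\|^2-\|x_z-x_w\|^2-2a(\psi_z-\psi_w)-a^2\|g_z\|^2.$$

**Lemma 3.** *Consider consecutive runs with lengths $a,b$, slacks $\mathcal E_1,\mathcal E_2\ge0$ and last gradients $g_1,g_2$. Let $t\in[0,b)$ be the momentum applied between them, with $t=0$ after a refusal. Then $\delta=\|g_1\|^2-\|g_2\|^2\ge0$, and the combined run has slack*
$$\mathcal E\ge\mathcal E_1+\Big(1+\frac{2(a+t)}{b-t}\Big)\mathcal E_2+(a+t)\Big(a-t-\frac{2t^2}{b-t}\Big)\delta.\tag{7}$$
*If $t=0$, then $\mathcal E_2\le b^2\delta$. If a momentum in $(0,b]$ was refused between the runs, then also $(b-1)\|g_1\|^2\le b^2\delta$.*

A refusal therefore creates slack, and this lets us count iterations.

**Lemma 4.** *Every call Run$(j,\cdot)$ has slack $\mathcal E\ge0$. If its last gradient is $g$, it uses at most*
$$2^j\Big(1+7\sqrt{\mathcal E/(\rho^j\|g\|^2)}\Big)$$
*iterations.*

**Theorem 4.** *Let $f$ be convex and satisfy Assumption 1. Under Algorithm 2, $f(y^k)$ is nonincreasing, and for every $k\ge1$,*
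$$f(y^k)-f(y^*)=O\Big(\frac{L\|y^0-y^*\|^2}{k^\vartheta}\Big),\qquad\vartheta=\frac{2\log\rho}{\log(2\rho)}=1.119\ldots$$
*If $f$ is $\mu$-strongly convex, repeat instead the first stage $j$ with $\rho^{2j}\ge4L/\mu$. The gap then falls below $\epsilon L\|y^0-y^*\|^2$ within $O((L/\mu)^{1/\vartheta}\log(1/\epsilon))$ iterations, for $\epsilon\le1/2$.*

**Remark 3.** This is the exponent of the best predetermined anytime schedules. A predetermined schedule that descends on every $f$ has steps at most $2/L$, and hence exponent at most $1$.

## AAPCD with $\ell_1$ Terms or Scalar Coordinates

**Theorem 5.** *Let $\tau=0$, and let $K\ge1$ be an integer.*

1. *For every $\eta>0$, there are a linear $f$, an $\ell_1$ regularizer and a starting point such that, for all choices of $\beta_k$, iteration (2) satisfies $\operatorname{dist}(0,\partial F(y^k))^2\ge\Delta/(\eta(2K+1))$ for $k\le K$.*
2. *There are a convex quadratic on $\mathbb R^2$ with $L\le2$ and a starting point with the following property. If $\eta\in(0,2)$ and $j_k$ is drawn uniformly after $\beta_k$ is chosen, coordinate AAPCD satisfies $\mathbb E\|\nabla f(y^k)\|\ge\sqrt{\Delta/(4K)}$ for $k\le K$.*

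Both examples have $M=0$. For $\eta=O(1/L)$, they exhibit the unaccelerated order $K^{-1/2}$.

## Conclusion

The extrapolation in AAPCD can change the order of convergence, although it has no memory and must pass a descent test. Our constants are large, and we make no claim about practical speed. We do not know whether Theorem 1 holds with $\eta$ of order $1/(L\tau)$, or whether the exponent in Theorem 4 is optimal for deterministic rules that see only comparisons.

## Supplemental Materials

### Proof of Lemma 1

We use $u_++u_-=u_+u_-=4u$ and $1<u_-\le2\le u_+\le4u$. All inductions run jointly over $W_j$ and $D_j$.

**Sizes.** Induction in (3) shows that the entries of $W_j(u)$ lie in $[1,u4^j]$, that those of $D_j$ lie in $[1,4^j]$, and that
$$u4^j\le T(W_j(u))\le(u+\tfrac12)4^j,\qquad 4^j\le T(D_j)\le2\cdot4^j.$$
Let $N_j$ be the number of entries of $W_j(u)$, which does not depend on $u$. Since $N_{j+1}\ge2N_j$, the word $D_j$ has at most $2N_j$ entries. Hence $N_{j+1}\le2(1+2^{-q})N_j$, and $N_j\le(1+1/l)^l2^j\le3\cdot2^j$.

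**Part 1.** Put $\sigma_0=\lambda$, $\sigma_{j+1}=4\sigma_j(1-\sigma_j)$ and $\pi_j=\prod_{i<j}(1-\sigma_i)$. Then $\sigma_j,\pi_j\in[0,1]$ and $\sigma_j=4^j\lambda\pi_j$. Moreover,
$$(1-u_+\sigma_j)(1-u_-\sigma_j)=1-u\sigma_{j+1}.$$
Induction gives $|p_{W_j(u)}|\le|1-u\sigma_j|$ and
$$|p_{D_j}|\le\pi_{j+1}=\pi_j(1-4^j\lambda\pi_j)\le\frac{\pi_j}{1+4^j\lambda\pi_j}\le\frac1{1+4^j\lambda}.$$
In particular, $\|p_{W_j(u)}\|\le1$ for $u\le2$. Also $\|\lambda p_{D_j}\|\le4^{-j}$, which holds trivially for $j<0$.

**Part 2.** Every constituent in (3) except $W_j(u_+)$ has a polynomial bounded by $1$. By induction, so does every proper suffix of $W_j(u)$ and every suffix of $D_j$.

We claim that prefixes of $W_j(u)$ are bounded by $\max\{1,u4^j\lambda\}$. This implies the assertion for $D_j$. For $W_{j+1}(u)$, only a prefix extending beyond $W_j(u_+)$ needs an argument. It is bounded by
$$\max\big\{1,\min\{u_+4^j\lambda,\ u_+-1\}\big\}\cdot\max\{1,u_-4^j\lambda\}.$$
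If the second factor equals $1$, the claim follows from $u_+\le4u$. Otherwise the product is at most $(u_+-1)u_-4^j\lambda=u_+4^j\lambda$, and it follows again.

**Part 3.** The suffix bound gives
$$\Sigma(D_j)\le\sum_{i\le j}T(W_i(1))\,\|\lambda p_{D_{i-1}}\|\le6(j+1).$$
Treating the three constituents separately, for $j<l$,
$$\Sigma(W_{j+1}(u))\le5u4^q+6l+\Sigma(W_j(u_-)).$$
Since $u_-\le2$, $4^q\le4l^2$ and $\Sigma(W_0(u))=u$, iteration yields
$$\Sigma(W_j(u))\le20ul^2+40l^3+6l^2+2\le\Lambda u.$$

We now prove $J(W_j(u))\le8\Lambda u4^j$ and $J(D_j)\le8\Lambda4^j$. The case $j=0$ is immediate. Consider an endpoint $s$ in $W_{j+1}(u)$. If it lies in the first constituent, the induction hypothesis suffices.

Otherwise it lies in a constituent $w'$ with $J(w')\le16\Lambda4^j$, whose prefixes are bounded by $1+2\cdot4^j\lambda$. Each earlier constituent $w$ contributes at most $T(w)+2\cdot4^j\Sigma(w)$. The total is at most
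$$(6u+10\Lambda u+16\Lambda)4^j\le8\Lambda u4^{j+1}.$$
For $D_j$, an endpoint in $W_j(1)$ is already covered. An endpoint in $D_{j-1}$ gives at most $\frac32 4^j+\Lambda4^{j-1}+8\Lambda4^{j-1}\le8\Lambda4^j$. ∎

### Proof of Lemma 2

We work with $L=1/8$. Condition (5) gives $3Mr\le\gamma$, and the definitions give $\gamma r\le10^{-4}\epsilon$. Fix an active iteration $k$, and assume the lemma for all earlier active iterations.

**Step 1: idle iterations.** An idle iteration has $v^i=y^i$, so it cannot increase $f$. Thus $f(y^i)\le f(y^0)$ and $\|\nabla f(y^i)\|\le\sqrt{2L\Delta}$ for $i\le k$.

Suppose $\tau\ge1$. If all moves before iteration $i$ have length at most $r$, then $\|\nabla f(\hat y^i)\|\le G$. The next move has length at most $\max\{r,\eta G\}=r$, so both bounds hold throughout. At most $\tau$ idle iterations separate two active ones. By (4), their moves have total length at most $\gamma\epsilon$. This last statement is trivial for $\tau=0$.

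**Step 2: the gradient recursion.** Number the active iterations of the current epoch by $1,\dots,s$, with $s$ corresponding to $k$. Let $z_t$ be their read points and $g_t=\nabla f(z_t)$, so that $\|g_t\|>\epsilon$. The steps $t<s$ were unclipped and moved to the extrapolated point, and $\sum_{t<s}h_t\|g_t\|<r$.

An active read can miss only idle moves made since the preceding active iteration. Hence
$$\|y^k-z_s\|\le\gamma\epsilon,\qquad\|z_{t+1}-z_t+h_tg_t\|\le2\gamma\epsilon\quad(t<s).$$
It follows that $\|z_t-z_1\|\le(1+2\gamma)r$ for $t\le s$. Put $A=\nabla^2f(z_1)$. On the ball of radius $3r$ about $z_1$, we have $\|\nabla^2f-A\|\le\gamma$. Therefore
$$g_{t+1}=(I-h_tA)g_t+e_t,\qquad\|e_t\|\le2\gamma h_t\|g_t\|,\qquad\sum_{t<s}\|e_t\|\le2\gamma r.\tag{8}$$

**Step 3: directions of large curvature.** If $h_t$ belongs to a copy of $D_i$, let $\Pi_t$ be the spectral projection of $A$ onto eigenvalues larger than $4^{-i}/8$. We prove, as part of the induction, that
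$$\|\Pi_sg_s\|\le\frac{\|g_s\|}{16},\qquad\|(I-h_sA)\Pi_sg_s\|\le\frac{\|g_s\|}{16}.\tag{9}$$
Let $h_s$ belong to a copy of $D_i$. If $i=0$, then $\Pi_s=0$, so assume $i\ge1$. By (8), the two vectors in (9) are
$$p_{1:s'}(A)\Pi_sg_1+\sum_{t<s}p_{t+1:s'}(A)\Pi_se_t,\qquad s'\in\{s-1,s\}.\tag{10}$$
Only eigenvalues in $[0,1]$ occur here, so Lemma 1 applies.

The polynomial $p_{1:s'}$ contains $R$ factors $p_{D_{i-1}}$. Each is at most $32/33$ in absolute value on the range of $\Pi_s$. The other complete words contribute at most $1$, and the final prefix at most $4^l$. Since $\|g_1\|=h_1\|g_1\|<r$, the first term of (10) has norm at most
$$(32/33)^R4^lr\le400l\cdot10^{-4l}\epsilon\le10^{-3}\epsilon.$$

Call $t<s$ *recent* if it lies in the current copy of $D_i$ or in the immediately preceding word, which is $D_i$ or $D_{i-1}$. For every other $t$,
$$\|p_{t+1:s'}\|\le\max_{\lambda\in[0,1]}\frac{\max\{1,4^i\lambda\}}{1+4^{i-1}\lambda}\le4.$$
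These terms contribute at most $8\gamma r\le10^{-3}\epsilon$.

For recent $t$, we compare $\|g_t\|$ with $\|g_s\|$. Put $\bar\Pi=I-\Pi_t$. On its range, all eigenvalues of $A$, including the negative ones, are at most $\lambda_*=4^{-i}/2$. For $t\le n<s$ we have $h_n\lambda_*\le1/2$. Since $1-x\ge4^{-x}$ on $[0,1/2]$, equation (8) gives
$$\|\bar\Pi g_{n+1}\|\ge4^{-h_n\lambda_*}\|\bar\Pi g_n\|-\|e_n\|.$$
These $h_n$ sum to at most $4\cdot4^i$. Using (9) at time $t$, we obtain
$$\|g_s\|\ge\frac1{16}\cdot\frac{15}{16}\|g_t\|-2\gamma r,$$
and hence $\|g_t\|\le35\|g_s\|$. Parts 2 and 3 of Lemma 1 also give
$$\sum_{t\text{ recent}}h_t\|p_{t+1:s'}\|\le(2+\Lambda)4^i+8\Lambda4^i\le10\Lambda4^l.$$
The recent terms thus contribute at most $700\gamma\Lambda4^l\|g_s\|=0.042\|g_s\|$. The three contributions sum to less than $\|g_s\|/16$, which proves (9).

**Step 4: descent.** Subtracting the two vectors in (9) gives $\|h_sA\Pi_sg_s\|\le\|g_s\|/8$. On the remaining eigenspaces, $h_s\lambda\le1/8$. So for $0\le a\le\tilde h$,
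$$a\langle g_s,Ag_s\rangle\le\tfrac14\|g_s\|^2.$$
Because $\tilde h\|g_s\|\le r$, the point $z_s-ag_s$ lies in the ball of Step 2. Consequently,
$$\langle\nabla f(y^k-ag_s),g_s\rangle\ge\big(1-\tfrac14-\gamma4^l-\gamma\big)\|g_s\|^2\ge\tfrac12\|g_s\|^2.$$
Integration gives the asserted decrease at $v^k=y^k-\tilde hg_s$. If the epoch does not end, then $\tilde h=h_s\ge1\ge\eta$. The function $a\mapsto f(y^k-ag_s)$ is strictly decreasing on $[0,\tilde h]$, so either $v^k=x^{k+1}$ or $v^k$ is accepted. ∎

### Proof of Theorem 1

Monotonicity follows from Lemma 2 and Step 1 of its proof. A completed epoch decreases $f$ by at least
$$\tfrac12\sum\tilde h\|g\|^2\ge r\epsilon/2.$$
Thus at most $2\Delta/(R4^l\epsilon^2)$ epochs are completed. By Lemma 1, an epoch has at most $12R2^l$ active iterations, each followed by at most $\tau$ idle ones. Adding one incomplete epoch and undoing the scaling proves the first bound.

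For the largest $l$ allowed by (5), we have $l2^l=\Theta(\kappa^{1/4})$ and $l=O(\log\kappa)$. This gives the second bound. ∎

### Proof of Theorem 2

Write $y=y^k$, $x=x^{k+1}$ and $w=y-\eta\nabla f(y)$. The coordinate $x_j$ minimizes $m_j(a)=\nu\mathbf 1_{a\ne0}+(a-w_j)^2/(2\eta)$. Smoothness gives
$$F(y)-F(x)\ge\sum_j\Big[m_j(y_j)-m_j(x_j)+\frac{(x_j-y_j)^2}{4\eta}\Big],$$
and every summand is nonnegative. If $j$ enters the support, then $x_j^2\ge2\eta\nu$, so its summand is at least $\nu/2$. If $j$ leaves, then $w_j^2\le2\eta\nu$, and its summand equals
$$\nu+\frac{\frac32y_j^2-2y_jw_j}{2\eta}\ge\nu-\frac{w_j^2}{3\eta}\ge\frac\nu3.$$

As long as the proximal step keeps the support $S$, we have $g=\nabla_Sf(y^k)$ and $\varphi(v^k)\le\varphi(x^{k+1})=\varphi(y^k)$. The proof of Lemma 2 therefore applies to the restriction of $f$ to the coordinates in $S$. If $v^k$ has a smaller support, then $F$ drops by at least $\nu$.

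Hence at most $3\Delta/\nu$ epochs are interrupted, and the others are counted as in Theorem 1. At the output, $\operatorname{dist}(0,\partial F(y))=\|\nabla_Sf(y)\|\le\epsilon$. ∎

### Proof of Theorem 3

Let $k_n$ index the output of the call with tolerance $2^{-n}$. By (6),
$$f(y^{k_n})-F^*=O(2^{-n/(1-\theta)}).$$
For $\tau=0$, the proof of Theorem 1 uses $\Delta$ only to bound the total decrease. We may therefore replace it by this gap in the next call. Put
$$\alpha=\frac74-\frac1{1-\theta}=\frac{3-7\theta}{4(1-\theta)}\ge\frac14.$$
That call uses $O(n2^{\alpha n}+2^{n/4})$ iterations, so $k_{n+1}=O(n2^{\alpha n})$. For $k_n\le k<k_{n+1}$, this implies $2^{-\alpha n}=O(\log k/k)$. Monotonicity completes the proof. ∎

### Proof of Lemma 3

Since $f$ is convex and $1$-smooth, the standard inequalities (Nesterov 2004, Theorem 2.1.5) can be written, for all $w,z$, as
$$Q(w,z):=\psi_w-\psi_z-\langle g_z,x_w-x_z\rangle\ge0,\qquad f(w)\le\psi_z+\tfrac12\|w-x_z\|^2.\tag{11}$$
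Let $z_1,z_2$ be the last evaluation points of the two runs, and abbreviate $x_i=x_{z_i}$ and $\psi_i=\psi_{z_i}$. The second run starts at $x_1-tg_1$. Expanding the definition of $E$ gives
$$E(w)=E_1(w)+E_2(w)+2tQ(w,z_1)+(a+t)\Gamma,$$
where
$$\Gamma=2(\psi_1-\psi_2)+(a-t)\|g_1\|^2-(a+t+2b)\|g_2\|^2.$$
With $\xi=x_1-tg_1-x_2$, define
$$
\begin{aligned}
U&=E_2(z_1)=2b(\psi_1-\psi_2)-2t\langle g_1,\xi\rangle-\|\xi\|^2-b^2\|g_2\|^2,\\
V&=E_2(z_2)=\|\xi\|^2-b^2\|g_2\|^2,\\
Q&=Q(z_2,z_1)=\psi_2-\psi_1+t\|g_1\|^2+\langle g_1,\xi\rangle.
\end{aligned}
$$
Then $U,V\ge\mathcal E_2$ and $Q\ge0$. Substitution verifies the identities
$$\Gamma=\frac{U+V+2tQ}{b-t}+\Big(a-t-\frac{2t^2}{b-t}\Big)\delta$$
and
$$b(b+t)\delta=U+\frac tbV+2bQ+\frac{b-t}b\|\xi-bg_1\|^2.\tag{12}$$
The first proves (7). The second gives $\delta\ge0$, and $\mathcal E_2\le b^2\delta$ when $t=0$.

Suppose $\beta\in(0,b]$ was refused, so that $t=0$ and $f(x_1-\beta g_1)\ge f(x_1)$. By convexity,
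$$f(x_1-bg_1)\ge f(x_1)\ge\psi_1-\tfrac12\|g_1\|^2.$$
Put $e=\xi-bg_1$. The second inequality of (11) at $z_2$ gives
$$f(x_1-bg_1)\le\psi_2+\tfrac12\|e\|^2=\psi_1+Q-b\|g_1\|^2-\langle g_1,e\rangle+\tfrac12\|e\|^2.$$
Combining these with Young's inequality yields $(b-1)\|g_1\|^2\le Q+\|e\|^2$. By (12), the right side is at most $b^2\delta$. ∎

### Proof of Lemma 4

For a single iteration at $z$, we have $E(w)=2Q(w,z)\ge0$. This settles $j=0$.

Consider Run$(j+1,\cdot)$, with $N$ iterations and last gradient $g$. By induction, its subcalls have slacks $\mathcal E_i\ge0$. By Lemma 3, their last gradients have norm at least $\|g\|$. Put
$$\chi=\frac{\mathcal E}{\rho^{j+1}\|g\|^2},\qquad s_i=\sqrt{\frac{\mathcal E_i}{\rho^{j+1}\|g\|^2}}.$$

**Case 1: acceptance.** Apply (7) with $a=b=\rho^j$ and $t=\rho^{j-1}$. The coefficient of $\delta$ vanishes, and $\chi\ge s_1^2+\rho^2s_2^2$. The induction hypothesis and the Cauchy-Schwarz inequality give
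$$\frac N{2^{j+1}}\le1+\frac{7\sqrt\rho}2(s_1+s_2)\le1+7\sqrt{\frac{\rho+\rho^{-1}}4}\sqrt\chi\le1+7\sqrt\chi.$$

**Case 2: refusal.** Here $j\ge1$. Apply (7) with $t=0$, first to the two subcalls of length $\rho^j$, and then to their union and the third subcall. The refusal estimate of Lemma 3 gives
$$\chi\ge s_1^2+3s_2^2+(1+4\rho)s_3^2+\frac{\rho^j-1}{\rho^{j+1}}.$$
In particular, $\sqrt\chi\ge\sqrt{\rho-1}/\rho>0.49$. Since $\frac\rho3+\frac{\rho^2}{16(1+4\rho)}<0.92^2$, we obtain
$$\frac N{2^{j+1}}\le\frac54+7\Big(\frac{\sqrt\rho}2(s_1+s_2)+\frac\rho4s_3\Big)\le\frac54+6.44\sqrt\chi\le1+7\sqrt\chi.\qquad∎$$

### Proof of Theorem 4

Monotonicity follows from $f(y^{k+1})\le f(x^{k+1})\le f(y^k)$.

The outer calls are joined with $t=0$. By Lemmas 3 and 4, any union of consecutive outer calls has nonnegative slack. Suppose such a union starts at $y$, has length $a$, and has last evaluation point $z$, so that it ends at $x_z$. By (11), $\psi_z\ge f(x_z)\ge f(y^*)$. The inequalities $E(y^*)\ge0$ and $Q(y^*,z)\ge0$ then give
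$$\|g_z\|\le\frac{\|y-y^*\|}a,\qquad f(x_z)-f(y^*)\le\|g_z\|\,\|y-y^*\|.\tag{13}$$

Let $G_i$ be the norm of the last gradient of outer call $i$. For every call but the first, put $\ell_i=\ln(G_{i-1}/G_i)\ge0$. If the call has level $j$, Lemma 3 gives $\mathcal E\le\rho^{2j}(G_{i-1}^2-G_i^2)$.

When $\ell_i\le1/2$, it follows that $\mathcal E/(\rho^jG_i^2)\le4\rho^j\ell_i$. Lemma 4 then bounds the number of iterations of the call by
$$8\cdot2^j(1+\rho^j\ell_i).\tag{14}$$
When $\ell_i>1/2$, the same bound holds because the call has at most $\rho^j$ iterations.

Suppose stage $j\ge1$ makes $n$ calls. Summing (14) gives $n+\rho^j\sum\ell_i\ge3\rho^j$. There are two possibilities:

- $n\ge\rho^j$, so the stage has length at least $\rho^{2j}$.
- $\sum\ell_i\ge2$, so the stage reduces the last gradient norm by a factor of at least $e^2>\rho^2$.

Using (13) in the first case and induction in the second, the last gradient of stage $j$ has norm at most $\rho^{-2j}\|y^0-y^*\|$. For stage $0$, this follows directly from (13). The objective gap after stage $j$ is therefore at most $\rho^{-2j}\|y^0-y^*\|^2$.

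Stage $j$ uses at most $25(2\rho)^j$ iterations, so it ends by iteration $32(2\rho)^j$. Monotonicity gives the rate at every $k$.

In the strongly convex case, the rescaled modulus is $\mu'=\mu/(2L)$, and $\rho^{2j}\ge2/\mu'$. A stage following one with last gradient norm $G'$ starts within $G'/\mu'$ of $y^*$. In either of the two cases above, it ends with last gradient norm at most $G'/2$. Each stage uses $O((L/\mu)^{1/\vartheta})$ iterations, and (13) completes the proof. ∎

### Proof of Theorem 5

**Part 1.** Take $m=2K$, $f(y)=(1-m)\sum_jy_j$, $\varphi=m\|\cdot\|_1$ and $y^0_j=\eta j$. Then
$$F(y)=\sum_jy_j+2m\sum_j\max\{-y_j,0\},\qquad\Delta=\eta K(2K+1).$$
Suppose $y^k_j=\eta(j-k)_+$ with $k<K$. Soft thresholding gives $x^{k+1}_j=\eta(j-k-1)_+$.

A negative momentum increases $F$ relative to $x^{k+1}$. A positive momentum makes coordinate $k+1$ negative, so
$$F(v^k)-F(x^{k+1})\ge\beta_k\eta(2m-m)>0.$$
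Thus $y^{k+1}=x^{k+1}$ for every $\beta_k$. For $k\le K$, it follows that $\operatorname{dist}(0,\partial F(y^k))^2=m-k\ge K$.

**Part 2.** Take $\mu=1/(2K)$, $y^0=w=(1,1)/\sqrt2$ and
$$f(y)=\tfrac12y^{\mathsf T}Ay,\qquad A=\begin{pmatrix}1&\mu-1\\ \mu-1&1\end{pmatrix}.$$
Then $Aw=\mu w$ and $\Delta=\mu/2$.

A coordinate step of size $\omega$ decreases $f$ by $(\omega-\omega^2/2)(Ay)_j^2$. The iteration therefore uses the value $\omega_k\in\{\eta,\eta(1+\beta_k)\}$ closer to $1$, with ties going to $\eta$. This value lies in $(0,2)$ and is determined before $j_k$ is drawn. Conditionally on the past and on $\beta_k$, the mean of $\langle w,y^{k+1}\rangle$ is $(1-\omega_k\mu/2)\langle w,y^k\rangle$.

Jensen's inequality gives $\mathbb E|\langle w,y^k\rangle|\ge(1-\mu)^k\ge1/2$ for $k\le K$. Hence $\mathbb E\|\nabla f(y^k)\|\ge\mu/2=\sqrt{\Delta/(4K)}$. ∎
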